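# The Critical Encounter Rate for Keeping Most of a Swarm of Unstable, Input-Saturated Agents in Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how often unstable agents with saturating inputs must meet for their region of convergence to survive as the swarm grows. The $N$ agents are identical, linear and stabilizable, have open-loop growth rate $\lambda>0$, and measure only relative states. All ordered pairs are joined by independent Markovian links, which appear at rate $\nu/N$, disappear at rate $\mu$, and carry messages without delay. We ask for asymptotic consensus of all but a prescribed expected fraction of the agents. Without disturbances, some protocol achieves this from a region whose root-mean-square radius is independent of $N$ if, and only if, $1/\nu-1/\mu<1/(2\lambda)$. Otherwise, the optimal radius is $N^{1/2-\lambda(1/\nu-1/\mu)+o(1)}$. For finite-energy disturbances that can excite a fastest mode, the tolerance is bounded away from zero for large $N$ when $\nu>2\lambda$, and vanishes when $\nu<2\lambda$. The impossibility results hold for nonlinear, dynamic and randomized protocols with unlimited messages.

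## I. Introduction

Teams of mobile agents often have to agree on a common trajectory while meeting only occasionally [1], [2]. When the agents are open-loop unstable and their actuators saturate, global convergence is impossible [3], because two agents that drift too far apart can never be reunited. The designer therefore needs to know how the frequency of the interactions limits the region of convergence and the tolerable disturbance energy.

Silva and Hsieh [1] raised this question for directed Markovian topologies. They derived matrix inequalities for the static consensus protocol and explored the trade-offs numerically for three agents. These inequalities grow with the team, and they do not say what the best protocol could do. In particular, they leave open whether any region of convergence remains in a large swarm.

Related work covers parts of this problem. Scale-free protocols under saturation exclude exponentially unstable agents [4]. Unstable agents on switching or Markovian networks are treated in [5]–[7], for a given network and unbounded inputs. Loss of stability with network size is established in [8], [9] for linear protocols on fixed graphs. Limits valid for all algorithms appear in [10], [11], but for static data. To our knowledge, no sharp condition is known for a size-independent region of convergence with unstable, saturated agents.

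We give such a condition for the edge-Markovian model of random encounters [12]. In a large swarm, some agents suffer outages long enough to be lost, so we ask that all but a small fraction agree. The number of agents that one agent has heard from, directly or through relays, grows at an exponential rate $h$. We prove that a size-independent region exists exactly when
$$h>2\lambda .$$
When this fails, every protocol lets the swarm break into groups of vanishing relative size, for suitable initial states in any fixed region. We also find the exponent at which the optimal region shrinks, and a second threshold for disturbance tolerance. Finally, the static protocol used in [1] has no size-independent region at any encounter rate, provided the input matrix has full column rank.

The factor two has a statistical origin. Saturation forces an agent to fix its final trajectory to within $e^{-\lambda t}$ by time $t$. With relative data from $n$ agents, it can locate the swarm only to within $n^{-1/2}$. The same competition produces the Kesten–Stigum threshold for branching processes [13].

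Several of our tools are borrowed. Pooling exponentially many samples by gossip is used in [11], and weighted gossip in [14]. Random rounding of nearby estimates to a common value comes from replicable estimation [15]. The multiscale change of measure in the impossibility proof follows an idea of Farrell in sequential testing [16].

**Notation.** We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and induced norms, $|\cdot|$ also for cardinality, and $\|w\|_2^2=\int_0^\infty|w|^2dt$. The transpose and conjugate transpose are $M'$ and $M^*$, and $\otimes$ is the Kronecker product. Constants $C$ may change from line to line, and do not depend on $N$ or $t$.

## II. Preliminaries and Problem Formulation

This section describes the network, the agents and the admissible protocols, and relates consensus to estimation.

### A. Intermittent Graphs

A *network* is a random, piecewise constant, right-continuous directed graph $\mathcal G(t)$ on $\{1,\dots,N\}$, unaffected by the agents. A link $(j,i)$ lets agent $i$ hear agent $j$. A network is *exchangeable* if its law is invariant under relabeling of the agents.

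Write $(k,s)\leadsto(i,t)$ if there is a path from $k$ to $i$, possibly empty, whose successive links are present at nondecreasing times in $[s,t]$. Define
$$\mathcal I_i(t)=\{k:(k,0)\leadsto(i,t)\},\qquad \mathcal O_k(t)=\{i:(k,0)\leadsto(i,t)\},$$
$$n_i(t)=|\mathcal I_i(t)|,\qquad \bar n(t)=\frac1N\sum_i\mathbb E\,n_i(t),\qquad \kappa(t)=\max_k|\mathcal O_k(t)| .$$

**Definition 1.** Let $\nu,\mu>0$. In the *encounter network*, each ordered pair $(j,i)$ with $j\ne i$ has encounters at the times of a Poisson process of rate $\nu/N$. An encounter switches the link on if it is off, and a present link switches off at rate $\mu$. The links are independent and stationary, so each is present with probability $q=\nu/(\nu+\mu N)$. The *spreading rate* $h\in(0,\infty]$ is given by
$$\frac1h=\max\Big\{\frac1\nu-\frac1\mu,\ 0\Big\}.$$

This is an exchangeable Markovian topology whose union graph is complete.

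**Lemma 2.1.** *The encounter network has the following properties.*

*(a) If $h<\infty$, then $\mathbb E\,n_1(t)^p=\mathbb E|\mathcal O_1(t)|^p\le C_pe^{pht}$ for every integer $p\geq1$.*

*(b) For $0<h_0<h$, there are $\gamma,p,C>0$ such that, for all large $N$, all $t\ge0$ and all $0<x\le\gamma N$,*
$$\Pr\{n_1(t)<x\}\le C(xe^{-h_0t})^p .$$

*(c) If $0<h_1<h$ and $T\ge(\log N)/h_1$, then $\bar n(T)/N\to1$ as $N\to\infty$.*

*Proof.* Reversing time on $[0,t]$ and reversing all links preserves the law of the network. Hence, for each $t$, $n_1(t)$ has the law of $Z_t=|\mathcal O_1(t)|$.

The evolution of $\mathcal O_1$ up to time $t$ is determined by the links with tails in $\mathcal O_1(t)$. Those that leave this set are absent at time $t$, and the links with other tails remain independent and stationary. Thus $Z$ is a Markov chain. From state $n$ it jumps at rate $\nu n(N-n)/N$, by an amount distributed as $W_{N-n}$. Here $W_k$ is the number of vertices reachable from a given vertex, itself included, in a random digraph with $k$ vertices and link probability $q$. Also, $Z_0$ has the law of $W_N$.

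We use two standard branching comparisons (see [17]). First, $W_k$ is stochastically dominated by the total progeny $W$ of a branching process with $\mathrm{Bin}(N,q)$ offspring. Second, if $k\to\infty$ and $kq\to d$, then $W_k$ converges in law to the total progeny for $\mathrm{Poisson}(d)$ offspring. The latter has mean $1/(1-d)$ for $d<1$, and infinite mean otherwise.

(a) Since $Nq\le\nu/\mu<1$, we have $\nu\mathbb EW\le h$, and each moment of $W$ is bounded uniformly in $N$. Moreover,
$$\frac{d}{dt}\mathbb EZ_t^p\le\nu\,\mathbb E\big[Z_t\big((Z_t+W)^p-Z_t^p\big)\big],$$
with $W$ independent of $Z_t$. The right side is at most $h\mathbb EZ_t$ for $p=1$, and at most $ph\,\mathbb EZ_t^p+C\,\mathbb EZ_t^{p-1}$ for $p\geq 2$. Induction on $p$ proves (a).

(b) Fix $h'\in(h_0,h)$. By the second comparison, there are $\gamma\in(0,1/2)$ and $L$ such that, for large $N$,
$$\nu(1-\gamma)\,\mathbb E\min(W_{N-n},L)\ge h'\quad\text{for all }n\le\gamma N .$$
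Let $p=\nu/(4h_0)$, and choose $n_0$ with $h'(n_0/(n_0+L))^{p+1}\ge h_0$. Define the decreasing function
$$f(n)=n^{-p}\ \text{ for } n\ge n_0,\qquad f(n)=2^{n_0-n}n_0^{-p}\ \text{ for } n<n_0 .$$
Let $\mathscr D$ be the generator of $Z$, and let $n<\gamma N$. If $n\ge n_0$, then $f(n)-f(n+k)\ge p\min(k,L)(n+L)^{-p-1}$, which gives $\mathscr Df(n)\le-ph_0f(n)$. If $n<n_0$, jumps occur at rate at least $\nu/2$ and at least halve $f$, which gives the same inequality. Since $Z$ is nondecreasing, Dynkin's formula yields
$$\mathbb E[f(Z_t);\,Z_t<\gamma N]\le f(1)e^{-ph_0t}.$$
Now (b) follows from $f(n)\ge(n_0n)^{-p}$.

(c) Take $h_1<h_2<h_0<h$ and $t_0=(\log N)/h_2$. By (b), $Z_{t_0}\ge\gamma N$ with probability tending to one. For any $\eta>0$, reaching $(1-\eta)N$ then takes at most $N$ jumps, each of rate at least $\nu\gamma\eta N$. The expected time needed is at most $1/(\nu\gamma\eta)$, whereas $T-t_0\to\infty$. ∎

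### B. Dynamical Network

As in [1], the agents obey
$$\dot x_i=Ax_i+B\,\mathrm{sat}(u_i)+Dw_i,\qquad x_i\in\mathbb R^m, \tag{1}$$
where $\mathrm{sat}$ clips each component to $[-u_{\max},u_{\max}]$. The disturbances are deterministic and unknown to the agents.

**Assumption 2.1.** The pair $(A,B)$ is stabilizable, and the largest real part $\lambda$ of an eigenvalue of $A$ is positive.

This assumption holds throughout. We fix a gain $K$ such that $A-BK$ is Hurwitz.

While $(j,i)$ is present, agent $i$ measures $x_j-x_i$ and may receive everything that $j$ knows. It can therefore subtract the effect of both agents' past inputs. This motivates the next definition, in which $\tilde x_k$ denotes the solution of (1) with $u_k\equiv0$.

**Definition 2.** A protocol is *admissible* if $u_i(t)$ is a measurable function of $t$, the history of the network, an independent random seed, and the differences $\tilde x_l(s)-\tilde x_k(s)$ for which $(l,k)$ is present at time $s$ and $(k,s)\leadsto(i,t)$.

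This class allows memory, labels, shared randomness, unlimited messages and knowledge of the whole topology. It excludes measurements of absolute states and of disturbances. When $w=0$, the state information available to agent $i$ at time $t$ is exactly
$$\{x_k(0)-x_i(0):k\in\mathcal I_i(t)\}. \tag{2}$$

Agents $i$ and $j$ *agree* if $x_i(t)-x_j(t)\to0$. This is an equivalence relation, and we let $F$ be the fraction of the agents in its largest class. We measure disagreement by
$$\sigma(\boldsymbol x)^2=\frac1N\sum_i\Big|x_i-\frac1N\sum_kx_k\Big|^2 .$$

**Definition 3.** The *optimal cohesion* is
$$\Phi_N(\epsilon,\rho)=\sup_{\text{admissible protocols}}\ \inf\big\{\mathbb EF:\ \sigma(\boldsymbol x(0))\le\epsilon,\ \|w_i\|_2^2\le\rho\ \text{for all } i\big\}.$$
We write $\Phi_N(\epsilon)=\Phi_N(\epsilon,0)$. For $\delta\in(0,1)$, the *optimal radius of convergence* is
$$\epsilon_N(\delta)=\sup\{\epsilon\geq0:\Phi_N(\epsilon)\ge1-\delta\}.$$

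### C. Consensus as an Estimation Problem

Fix $v\ne0$ with $v^*A=\alpha v^*$ and $\operatorname{Re}\alpha=\lambda$. Scale $v$ so that $v^*g=1$ for some real unit vector $g$. Put
$$b=\max_u|v^*B\,\mathrm{sat}(u)|>0,\qquad R=b/\lambda,\qquad y_i(t)=e^{-\alpha t}v^*x_i(t).$$

**Lemma 2.2.** *Let $w=0$. For arbitrary inputs, the limit $y_i(\infty)$ exists and*
$$|y_i(s)-y_i(t)|\le R(e^{-\lambda t}-e^{-\lambda s}),\qquad t\le s\le\infty .$$
*Agents that agree have the same limit, and hence satisfy $|v^*(x_i(t)-x_j(t))|\le2R$ for all $t$. With disturbances satisfying $|v^*Dw_k(t)|\le b$ for all $k$ and $t$, the same statements hold with $2R$ in place of $R$.*

*Proof.* Integrate $\dot y_i=e^{-\alpha t}v^*(B\,\mathrm{sat}(u_i)+Dw_i)$, and note that $x_i-x_j\to0$ implies $y_i-y_j\to0$. ∎

Thus $y_i(t)$ estimates the final value of agent $i$'s group to within $Re^{-\lambda t}$, using only the data (2). To compare many such estimates, we use the variance drop inequality [18].

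**Lemma 2.3.** *Let $\xi_1,\dots,\xi_N$ be independent, and let $f_i$ be a square-integrable function of $(\xi_k)_{k\in I_i}$. If each index lies in at most $\kappa$ of the sets $I_i$, then $\operatorname{Var}\sum_if_i\le\kappa\sum_i\operatorname{Var}f_i$.*

*Proof.* Use the orthogonal Hoeffding decomposition $f_i-\mathbb Ef_i=\sum_{\emptyset\ne S\subseteq I_i}f_i^S$. For each $S$, at most $\kappa$ of the functions $f_i^S$ are nonzero. Hence $\mathbb E(\sum_if_i^S)^2\le\kappa\sum_i\mathbb E(f_i^S)^2$. Summing over $S$ gives the result. ∎

## III. Main Results

We first bound the optimal cohesion in terms of the spread of information. We then treat (A) the critical encounter rate, (B) spatial networks, (C) disturbance tolerance, and (D) the static protocol.

**Theorem 3.1.**

*(i) Consider any network and any times $0\le t_1<\dots<t_M$, with $M\ge2$ and gaps of at least $2/\lambda$. Let $\Gamma=\max_le^{-2\lambda t_l}\bar n(t_l)$. Then, for every $\epsilon>0$,*
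$$\Phi_N(\epsilon)\le\frac2N+\left[\frac{72R^2\,\Gamma}{\epsilon^2\log M}+\frac{2}{M^{1/4}}+\frac{2\,\mathbb E\kappa(t_M)}{N}\right]^{1/2}. \tag{3}$$

*(ii) Consider an exchangeable network and an integer $T\ge1$. Let*
$$\beta(t)=\max_{0\le s\le t+1}\|e^{As}\|,\qquad S_i=1+\sum_{t=0}^T\frac{\beta(t)^2}{n_i(t)} .$$
*Then, with $C_0$ depending only on $A$, $B$, $K$ and $u_{\max}$,*
$$\Phi_N(\epsilon)\ge\frac{\bar n(T)}N-\mathbb E\min\big\{1,\ C_0\,\epsilon\sqrt{S_1}\big\}. \tag{4}$$

*Proof of (i).* Fix an admissible protocol. Take $x_k(0)=\xi_kg$, where the $\xi_k$ are independent centered Gaussians of variance $\epsilon^2/2$. By Chebyshev's inequality applied to $\frac1N\sum_k\xi_k^2$, we have $\Pr\{\sigma(\boldsymbol x(0))>\epsilon\}\le2/N$. It therefore suffices to bound $\mathbb EF^2$ by the bracket in (3).

Condition on the network and the seed. Put $Y_i(t)=\operatorname{Re}y_i(t)$ and $r_l=Re^{-\lambda t_l}$. By (2), $Y_i(t)$ depends only on $(\xi_k)_{k\in\mathcal I_i(t)}$. Adding a constant to all these variables adds the same constant to $Y_i(t)$.

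*Step 1: a single agent cannot aim at a prescribed point.* Fix $i$ and $a\in\mathbb R$, and let
$$\pi=\Pr\{|Y_i(t_M)-a|\le r_M\}.$$
By Lemma 2.2, $\Pr\{|Y_i(t_l)-a|\le r_l\}\ge\pi$ for every $l$. Consider the events
$$G_l=\{|Y_i(t_l)-a-3r_l|\le r_l\}.$$
On $G_l$ we have $Y_i(\infty)-a\in[r_l,5r_l]$. Since $5e^{-2}<1$, these events are disjoint.

If the means of the $n_i(t_l)$ variables that determine $G_l$ are shifted by $3r_l$, then $G_l$ has probability at least $\pi$. The likelihood ratio of this shift has second moment $\exp(18n_i(t_l)r_l^2/\epsilon^2)$. By the Cauchy–Schwarz inequality,
$$\Pr(G_l)\ge\pi^2\exp\big(-18\,n_i(t_l)r_l^2/\epsilon^2\big).$$
Summing over $l$ and using Jensen's inequality gives $1\ge\pi^2Me^{-X_i}$, where
$$X_i=\frac{18}{M\epsilon^2}\sum_ln_i(t_l)r_l^2 .$$
If $X_i\le\frac12\log M$, then $\pi\le M^{-1/4}$. Otherwise $\pi\le1\le 2X_i/\log M$. Hence, for every $a$,
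$$\pi\le\pi_i:=M^{-1/4}+\frac{2X_i}{\log M}. \tag{5}$$

*Step 2: the swarm cannot gather at a random point.* Partition $\mathbb R$ into half-open intervals $J$ of length $2r_M$. Let $N_J$ count the agents with $Y_i(t_M)\in J$. By Lemma 2.2, a class of agreeing agents occupies at most two intervals, so $(NF)^2\le2\sum_JN_J^2$.

By (5), $\mathbb EN_J\le\sum_i\pi_i$, and therefore $\sum_J(\mathbb EN_J)^2\le N\sum_i\pi_i$. Each $\xi_k$ affects at most $\kappa(t_M)$ of the variables $Y_i(t_M)$. Lemma 2.3 then gives
$$\sum_J\operatorname{Var}N_J\le\kappa(t_M)\sum_{i,J}\Pr\{Y_i(t_M)\in J\}=\kappa(t_M)N .$$
The conditional expectation of $F^2$ is thus at most $\frac2N\sum_i\pi_i+\frac2N\kappa(t_M)$. Removing the conditioning, and using $\frac1N\sum_i\mathbb EX_i\le18R^2\Gamma/\epsilon^2$, proves (3).

*Proof of (ii).* Since $A-BK$ is Hurwitz, there is $c>0$ with the following property. If $|e(0)|\le c$ and $\sup_t|d(t)|\le c$, then along
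$$\dot e=Ae+B\,\mathrm{sat}(K(d-e)) \tag{6}$$
the input never saturates. If $d$ also vanishes eventually, then $e\to0$.

*The protocol.* Let $\bar x$ be the mean of all the initial states, and let $\bar x_i(t)$ be their mean over $\mathcal I_i(t)$. Agent 1 draws $U$ uniformly from $[0,1]^m$ and attaches it to its data. With the floor taken componentwise, define
$$\Delta=\frac{c}{2\sqrt m\,\beta(T)},\qquad Q(z)=\Delta\big(\lfloor z/\Delta+U\rfloor-U\big).$$
Then
$$|Q(z)-z|\le\frac{c}{2\beta(T)},\qquad \Pr\{Q(z)\ne Q(\hat z)\}\le\frac{2m\beta(T)}{c}|z-\hat z| . \tag{7}$$
Agent $i$ applies $u_i=K(e^{At}\hat x_i(t)-x_i)$, where
$$\hat x_i(t)=\begin{cases}\bar x_i(t),&t<T,\\ x_1(0)+Q\big(\bar x_i(T)-x_1(0)\big),&t\ge T.\end{cases}$$
If $1\notin\mathcal I_i(T)$, it keeps $\hat x_i=\bar x_i(T)$ after time $T$ instead. The input can be computed from (2) and the agent's own past inputs, so the protocol is admissible.

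*Successful agents.* Let $x^\star=x_1(0)+Q(\bar x-x_1(0))$ and
$$H_i=\max\Big\{|x_i(0)-\bar x|,\ \sup_{0\le t\le T}\beta(\lfloor t\rfloor)\,|\bar x_i(t)-\bar x|\Big\}.$$
Suppose that

- (a) $1\in\mathcal I_i(T)$;
- (b) $Q(\bar x_i(T)-x_1(0))=Q(\bar x-x_1(0))$;
- (c) $H_i\le c/2$.

Then $e=x_i-e^{At}x^\star$ satisfies (6) with $d=e^{At}(\hat x_i-x^\star)$. By (7), $|e(0)|\le c$ and $|d|\le c$, and $d=0$ from time $T$ on. Hence all agents satisfying (a)–(c) agree.

By exchangeability, the expected fraction of agents satisfying (a) is $\bar n(T)/N$. Given the network, (7) shows that (b) or (c) fails with probability at most $2(m+1)H_i/c$.

*The size of $H_i$.* Realize the network by placing the agents uniformly at random on the vertices of a copy $\mathcal G'$ of it, and condition on $\mathcal G'$. Fix a vertex, and let $i$ be the agent placed there. The numbers $n_i(t)$ and $S_i$ are then fixed. List the vertices in the order in which this vertex hears from them, starting with itself. Break ties, and append unheard vertices, by a fixed rule.

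The agents appear in this list in uniformly random order. Let $\zeta_n$ be the mean of $x_k(0)-\bar x$ over the first $n$ of them. In sampling without replacement, $(\zeta_n)$ is a reverse martingale with $\mathbb E|\zeta_n|^2\le\epsilon^2/n$ (see [19]). Doob's inequality gives $\mathbb E\max_{l\ge n}|\zeta_l|^2\le4\epsilon^2/n$. Since
$$H_i^2\le|\zeta_1|^2+\sum_{t=0}^T\beta(t)^2\max_{l\ge n_i(t)}|\zeta_l|^2,$$
we get $\mathbb E[H_i\mid\mathcal G']\le2\epsilon\sqrt{S_i}$. Averaging over the vertices and over $\mathcal G'$ proves (4) with $C_0=4(m+1)/c$. ∎

### A. The Critical Encounter Rate

Both bounds in Theorem 3.1 compare the number of agents heard from with $e^{2\lambda t}$. For the encounter network, they give the same threshold and the same exponent.

**Theorem 3.2.** *Consider agents (1) without disturbances on the encounter network, and let $\delta\in(0,1)$.*

*(i) If $h>2\lambda$, that is, if*
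$$\frac1\nu-\frac1\mu<\frac1{2\lambda},$$
*then $\liminf_{N\to\infty}\epsilon_N(\delta)>0$.*

*(ii) If $h\le2\lambda$, then $\Phi_N(\epsilon)\to0$ for every $\epsilon>0$, and*
$$\epsilon_N(\delta)=N^{\frac12-\frac\lambda h+o(1)} .$$

*Proof.* For the lower bounds, fix $\lambda_1>\lambda$ and $0<h_1<h_0<h$. Let $T=\lceil(\log N)/h_1\rceil$, with $N$ large. For $0<\eta\le\gamma e^{-h_1}$, Lemma 2.1(b) gives
$$\Pr\{n_1(t)<\eta e^{h_1t}\text{ for some }t\in\{0,\dots,T\}\}\le C\eta^p\sum_{t\ge0}e^{-p(h_0-h_1)t}.$$
Choose $\eta$, independently of $N$, so that this is at most $\delta/3$. Outside this event, the bound $\beta(t)\le Ce^{\lambda_1t}$ gives $S_1\le C\sum_{t=0}^Te^{(2\lambda_1-h_1)t}$. By Lemma 2.1(c), $\bar n(T)/N\ge1-\delta/3$. Hence (4) yields a constant $c_\delta>0$ such that
$$\epsilon_N(\delta)\ge c_\delta\Big(\sum_{t=0}^Te^{(2\lambda_1-h_1)t}\Big)^{-1/2}.$$
If $h>2\lambda$, we can take $h_1>2\lambda_1$, and (i) follows. If $h\le2\lambda$, the sum is $O(N^{2\lambda_1/h_1-1})$. Letting $\lambda_1\downarrow\lambda$ and $h_1\uparrow h$ gives the lower bound in (ii).

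For the upper bound, let $h\le2\lambda$ and $0<\eta<1/2$. Apply (3) with times spaced by $2/\lambda$ across the interval
$$\big[(1-2\eta)h^{-1}\log N,\ (1-\eta)h^{-1}\log N\big].$$
Then $M\to\infty$. Lemma 2.1(a) gives $\Gamma\le CN^{(1-2\eta)(1-2\lambda/h)}$. For an integer $p>1/\eta$, it also gives
$$\mathbb E\kappa(t_M)\le\big(N\,\mathbb E|\mathcal O_1(t_M)|^p\big)^{1/p}\le CN^{1/p+1-\eta}=o(N).$$
Consequently, for every fixed $\epsilon>0$,
$$\Phi_N\big(\epsilon N^{(1-2\eta)(1/2-\lambda/h)}\big)\to0 .$$
Since $\Phi_N$ is nonincreasing and the exponent is nonpositive, $\Phi_N(\epsilon)\to0$. Letting $\eta\downarrow0$ gives the upper bound on $\epsilon_N(\delta)$. ∎

**Remark 1.** The threshold depends on the agent dynamics only through $\lambda$, so stronger actuators do not move it. The protocol that attains it uses labels, the value of $N$, tables of up to $N$ relative states, and relaying without delay. Section III-C gives a protocol that needs none of these when $\nu>2\lambda$. The two conditions approach each other for brief encounters, since $h\to\nu$ as $\mu\to\infty$.

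### B. Spatial Networks

When sparse contacts are confined to a lattice, no switching frequency is sufficient.

**Corollary 3.3.** *Let the agents occupy a $d$-dimensional grid, with links only between nearest neighbors. Suppose the directed links are independent stationary two-state Markov chains with common rates independent of $N$, each present with probability less than $1/(2d)$. Then $\Phi_N(\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* Along a fixed self-avoiding path, the waiting times for successive links are independent copies of a variable $\tau$ with $\Pr\{\tau=0\}<1/(2d)$. Choose $s>0$ such that $\vartheta=2d\,\mathbb Ee^{-s\tau}<1$. By a union bound over paths, information from a given agent travels distance $r$ by time $t$ with probability at most $e^{st}\vartheta^r$. Hence $\mathbb E|\mathcal O_k(t)|^2\le C(1+t)^{2d}$.

It follows that $\bar n(t)\le C(1+t)^d$ and $\mathbb E\kappa(t)\le C(1+t)^d\sqrt N$. In (3), take $t_l=2l/\lambda$, so that $\Gamma$ is bounded uniformly in $M$ and $N$. Let $N\to\infty$, and then $M\to\infty$. ∎

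### C. Disturbance Tolerance

Give agent $i$ a vector $e_i$, initially zero, and a counter $c_i$, which is reset to one at every multiple of a period $T_0$. Between encounters, let
$$u_i=Ke_i,\qquad \dot e_i=Ae_i-B\,\mathrm{sat}(Ke_i). \tag{8}$$
At an encounter $(j,i)$, agent $i$ performs the update
$$e_i\leftarrow e_i+\frac{c_j}{c_i+c_j}(x_j-x_i+e_j-e_i),\qquad c_i\leftarrow c_i+c_j . \tag{9}$$

**Theorem 3.4.** *Consider agents (1) on the encounter network.*

*(i) If $\nu>2\lambda$, there is $T_0>0$ such that*
$$\|e^{AT_0}\|^2\,\frac{\nu T_0}{e^{\nu T_0}-1}<1. \tag{10}$$
*For any such $T_0$ there is $C$ such that, for all large $N$, all initial states and all finite-energy disturbances, protocol (8)–(9) achieves*
$$\mathbb EF\ge1-C\mathcal E,\qquad \mathcal E=\sigma(\boldsymbol x(0))^2+\frac1N\sum_i\|w_i\|_2^2 .$$
*In particular, $\Phi_N(\epsilon,\rho)\ge1-C(\epsilon^2+\rho)$.*

*(ii) If $\nu<2\lambda$, and the eigenvector $v$ can be chosen with $v^*D\ne0$, then $\Phi_N(0,\rho)\to0$ for every $\rho>0$.*

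*Proof of (i).* Condition (10) holds for large $T_0$ because $\nu>2\lambda$. Let $z_i=x_i+e_i$. Between encounters $\dot z_i=Az_i+Dw_i$, and (9) replaces $z_i$ by $(c_iz_i+c_jz_j)/(c_i+c_j)$. Thus $\boldsymbol z$ is unaffected by saturation. With $t_k=kT_0$ and $t\in[t_k,t_{k+1}]$,
$$\boldsymbol z(t)=\big(P(t,t_k)\otimes e^{A(t-t_k)}\big)\boldsymbol z(t_k)+\int_{t_k}^t\big(P(t,s)\otimes e^{A(t-s)}D\big)\boldsymbol w(s)\,ds. \tag{11}$$
The matrices $P(t,s)$ are row stochastic and independent of $\boldsymbol z(t_k)$. Their laws are invariant under relabeling, so their expected column sums equal one. By convexity,
$$\mathbb E|(P(t,s)\otimes I)\boldsymbol\zeta|^2\le|\boldsymbol\zeta|^2\quad\text{for deterministic }\boldsymbol\zeta. \tag{12}$$

*Contraction over one period.* Let $P=P(T_0,0)$. By symmetry, $\mathbb E[P'P]=a_NI+\tilde a_N\mathbf 1\mathbf 1'$ with $\tilde a_N\ge0$. Taking traces gives $a_N\le\mathbb E\sum_lP_{1l}^2$.

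Trace the encounters backward from agent 1 at time $T_0$. Each encounter $(j,i)$ splits every line labeled $i$ into two lines, labeled $i$ and $j$. By (9), $P_{1l}$ is the fraction of the lines at time zero that carry the label $l$. Until a label repeats, the lines split independently at rate $\nu(N-1)/N$.

As $N\to\infty$, the probability of a repetition within time $T_0$ tends to zero. The number of lines converges in law to the size $Y$ of a Yule process, which is geometric with parameter $e^{-\nu T_0}$. Hence
$$\mathbb E\sum_lP_{1l}^2\ \to\ \mathbb E\frac1Y=\frac{\nu T_0}{e^{\nu T_0}-1}.$$
By (10), there is $\vartheta<1$ with $a_N\|e^{AT_0}\|^2\le\vartheta^2$ for all large $N$.

Let $s_k^2=\mathbb E\,\sigma(\boldsymbol z(t_k))^2$ and $\rho_k=\frac1N\int_{t_k}^{t_{k+1}}|\boldsymbol w|^2ds$. Subtracting the mean from the components of $\boldsymbol z(t_k)$ does not change $\sigma(\boldsymbol z(t))$ in (11). Minkowski's inequality and (12) therefore give
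$$s_{k+1}\le\vartheta s_k+C\sqrt{\rho_k},\qquad \mathbb E\,\sigma(\boldsymbol z(t))^2\le C(s_k^2+\rho_k)\ \text{ on }[t_k,t_{k+1}].$$
It follows that
$$\sum_ks_k^2+\int_0^\infty\mathbb E\,\sigma(\boldsymbol z(t))^2dt\le C\mathcal E. \tag{13}$$
In particular, $\sigma(\boldsymbol z(t_k))\to0$ almost surely. Since $\rho_k\to0$, (11) shows that $z_i(t)-z_j(t)\to0$ almost surely for all $i,j$.

*Absence of saturation.* Let $J_{ik}$ be the sum of $|z_j(s^-)-z_i(s^-)|$ over all $j$ and all encounters $(j,i)$ at times $s\in[k,k+1)$. It bounds the total size of the jumps of $e_i$ in that interval. Splitting $J_{ik}$ into its compensator and a martingale increment gives
$$\mathbb EJ_{ik}^2\le2(1+\nu)\frac\nu N\,\mathbb E\int_k^{k+1}\sum_j|z_j-z_i|^2ds .$$
Since $\sum_{i,j}|z_j-z_i|^2=2N^2\sigma(\boldsymbol z)^2$, (13) yields
$$\frac1N\sum_i\mathbb E\sum_kJ_{ik}^2\le C\mathcal E. \tag{14}$$

As long as $u_i$ does not saturate, $e_i$ is the response of the Hurwitz matrix $A-BK$ to its jumps. Hence there is $c'>0$ such that $\sup_kJ_{ik}\le c'$ prevents saturation forever. By (14), $J_{ik}\to0$ almost surely, so each such agent has $e_i\to0$, and all such agents agree. By (14) and Markov's inequality, the expected fraction of the remaining agents is at most $C\mathcal E/c'^2$.

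*Proof of (ii).* Choose a bounded function $\psi$ supported on $[0,1]$, with $\|\psi\|_2=1$ and
$$b_0=\Big|\int_0^1e^{-\alpha s}v^*D\psi(s)\,ds\Big|>0 .$$
Fix $L>1$ and $\eta=L^{-4}$. For $\ell>1$, put
$$a=\frac{4Re^{-\lambda\ell}}{b_0\eta},\qquad p=e^{-\nu/\mu-\nu\ell},\qquad M=\lceil L/p\rceil .$$
Since $\nu<2\lambda$, we can fix $\ell$ so large that $Ma^2\le\rho$ and $a\sup|v^*D\psi|\le b$.

Take $M$ disjoint windows $[t_k,t_k+\ell]$. Start all agents at the same state and apply
$$w_i(t)=a\sum_{k=1}^M\omega_{ik}\,\psi(t-t_k),$$
where the $\omega_{ik}$ are independent and uniform on $[-1,1]$. Every realization has $\|w_i\|_2^2\le\rho$.

Let $\mathcal D_k$ be the set of agents with no incoming link throughout window $k$. Agents belong to $\mathcal D_k$ independently, with probability
$$p_N=\big[(1-q)e^{-\nu\ell/N}\big]^{N-1}\to p .$$
The network is a finite ergodic chain. For each $N$, we can therefore space the windows so widely that an agent lies in no $\mathcal D_k$ with probability at most $(1-p_N)^M+1/N$.

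Fix any admissible protocol. For distinct $i,j\in\mathcal D_k$, the inputs of both agents up to time $t_k+\ell$ do not depend on $\omega_{ik}$. Given all other randomness, $v^*(x_i-x_j)(t_k+\ell)$ is thus an affine function of $\omega_{ik}$, with slope of modulus $ab_0e^{\lambda\ell}=4R/\eta$. Its modulus is at most $4R$ with probability at most $\eta$. By Lemma 2.2, $i$ and $j$ agree with conditional probability at most $\eta$.

A largest class $\mathcal C$ of agreeing agents therefore satisfies $\mathbb E|\mathcal C\cap\mathcal D_k|^2\le Np_N+N^2p_N^2\eta$. Hence
$$\mathbb EF\le(1-p_N)^M+\frac1N+M\sqrt{p_N/N+p_N^2\eta}.$$
The same bound holds for some deterministic choice of the $\omega_{ik}$. Thus
$$\limsup_{N\to\infty}\Phi_N(0,\rho)\le e^{-L}+(L+1)L^{-2},$$
and $L$ is arbitrary. ∎

### D. The Static Protocol

In (8)–(9), a lost agent still transmits correct information. Under the conventional protocol
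$$u_i=K_0\sum_{j:\,(j,i)\text{ present}}(x_j-x_i), \tag{15}$$
a lost agent eventually separates every other pair.

**Proposition 3.5.** *Let $B$ have full column rank and $w=0$. Consider the encounter network with any rates, and any gains $K_0$, possibly depending on $N$. For every $\epsilon>0$, there are initial states with $\sigma(\boldsymbol x(0))\le\epsilon$ for which the probability that no two agents agree under (15) tends to one as $N\to\infty$.*

*Proof.* Let $\mathcal U$ be the unobservable subspace of $(K_0,A)$. If $v^*g_0\ne0$ for some $g_0\in\mathcal U$, start the agents at distinct small multiples of $g_0$. All inputs then vanish, and no two agents agree. We may therefore assume that $v^*$ vanishes on $\mathcal U$.

Start $\lfloor N/2\rfloor$ agents at $0$ and the others at $\epsilon g$. Fix $\ell$ with $\epsilon e^{\lambda\ell}>2R$. With probability tending to one, each group contains an agent with no incoming link during $[0,\ell]$. By Lemma 2.2, the limits $y_k(\infty)$ are then not all equal.

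Suppose that, on this event, two distinct agents $i$ and $i'$ agree. Choose $j$ with $y_j(\infty)\ne y_i(\infty)$, and let $\chi=x_j-x_i$. Then $|v^*\chi(t)|\to\infty$, so the distance $d(t)$ from $\chi(t)$ to $\mathcal U$ tends to infinity.

By ergodicity, there are almost surely infinitely many integers $k$ such that $(j,i)$ is the only link throughout $[k,k+1]$. On these intervals, $u_{i'}=0$ and
$$u_i(k+s)=K_0e^{As}\chi(k)+O(1),\qquad 0\le s\le1 .$$
Along a subsequence, $u_i(k+s)/d(k)$ converges uniformly to $K_0e^{As}\zeta$ for a unit vector $\zeta\in\mathcal U^\perp$. This limit is not identically zero. Hence there is a fixed interval $I\subset[0,1]$ such that one component of $u_i$ eventually saturates, with constant sign, throughout $k+I$.

On the other hand, integrating (1) and using $x_i-x_{i'}\to0$ gives $B\int_{k+I}\mathrm{sat}(u_i)\,dt\to0$. This contradicts the injectivity of $B$. ∎

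## IV. Numerical Examples

The values below are computed from the theorems.

**Example 4.1.** Take the agents considered in [1]:
$$A=\begin{bmatrix}0.1&-0.1\\0.1&-3\end{bmatrix},\qquad B=\begin{bmatrix}5&0\\0&1\end{bmatrix},\qquad D=I_2 .$$
Here $\lambda=(\sqrt{9.57}-2.9)/2\approx0.0968$, so $1/(2\lambda)\approx5.17$. Let links last $1/\mu=2$ time units on average. Theorems 3.2 and 3.4 give three regimes for large $N$.

| Mean time between encounters | Optimal radius | Tolerable energy per agent |
|---|---|---|
| $1/\nu<5.17$ | bounded away from zero | bounded away from zero |
| $5.17<1/\nu<7.17$ | bounded away from zero | tends to zero |
| $1/\nu\ge7.17$ | tends to zero | tends to zero |

For instance, at $1/\nu=12$ the optimal radius decays with exponent approximately $-0.468$.

**Example 4.2.** To isolate the effect of the switching frequency, take the same agents with $\nu=f$ and $\mu=2f$. The law of the instantaneous graph does not depend on $f$, and $h=2f$. A size-independent region exists exactly when $f>\lambda\approx0.097$. For $f\le\lambda$, the optimal radius is $N^{1/2-\lambda/(2f)+o(1)}$. The disturbance threshold lies at twice the frequency, $f=2\lambda\approx0.194$.

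## V. Conclusions

We determined when a large swarm of unstable, saturated agents with relative measurements can keep most of its members in consensus under independent Markovian encounters. A region of convergence of fixed size exists exactly when information spreads more than twice as fast as the unstable mode grows. Otherwise, we obtained the exponent of the optimal radius. For disturbances that excite a fastest mode, the threshold is $\nu=2\lambda$, and above it each agent needs only one auxiliary vector, a counter and a common clock.

Open questions include the disturbance tolerance at $\nu=2\lambda$, the subpolynomial factors in the optimal radius, and whether the full range $h>2\lambda$ can be reached with memory independent of $N$.
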